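\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large The smallest size in Gibbs partitions with arbitrary weights:\\[1mm]
Buchstab's function and the logarithmic condition}

\vspace{8mm}
{\bf Abstract}
\end{center}

Consider a Gibbs partition of $n$ elements with weights $v_k$ for the number of
blocks and $w_j$ for their sizes. The weights are non-negative, do not depend on
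$n$, and are otherwise arbitrary. Suppose that the probability that all blocks
have size at least $xn$, divided by some sequence $u_n$, converges to a finite
non-zero function of $x\in(0,1)$. We show that the limit is a step function, an
incomplete Dirichlet integral with a real parameter, or a generalized Buchstab
function. If $v_1>0$ and infinitely many $v_k$ are positive, a non-constant limit
exists if and only if the weights satisfy the logarithmic condition
$w_n\rho^n/(n-1)!\to\theta$ for some $\rho,\theta>0$. A corresponding
characterization holds for multisets and selections. When the $v$-weights may
depend on $n$, we classify the limits taken jointly with the number of blocks.

\vspace{4mm}
\noindent
2020 Mathematics Subject Classification: 60C05, 05A16, 60G70, 62E10

\vspace{2mm}
\noindent
Keywords: Gibbs partitions, smallest component, Buchstab's function, logarithmic
combinatorial structures, incomplete Dirichlet integrals, regular variation.

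\section{Introduction}

A uniform random permutation of $n$ elements has no cycle shorter than $n/u$ with
probability about $u\omega(u)/n$, where $\omega$ is Buchstab's function. The same
function describes the integers without small prime factors
\cite{Buchstab,Tenenbaum}. It reappears, with one parameter added, for
polynomials over finite fields, random mappings, and the Ewens sampling formula
\cite{ABT,BMPR,PR}. This paper determines which Gibbs partitions obey a law of
this kind, and which functions can take the place of Buchstab's.

We first fix the class of partitions. A random partition $\Pi_n$ of
$[n]=\{1,\dots,n\}$ is a \emph{Gibbs partition} if
\begin{equation}\label{Gibbs}
\PP(\Pi_n=\{A_1,\dots,A_k\})=v_{n,k}\prod_{i=1}^k w_{|A_i|}
\end{equation}
for non-negative weights $(v_{n,k})$ and $(w_j)$ \cite{GP}. If
$v_{n,k}=v_k/B_n$, where $B_n$ is a normalizing constant, the partition is
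denoted by $Gibbs_{[n]}(v_\bullet,w_\bullet)$ and is also known as Kolchin's
model or as a composition scheme \cite{Pitman}. We always suppose that $B_n>0$
for large $n$. The case $v_k\equiv1$ is that of assemblies. The Ewens--Pitman
partition has $w_j=(1-\alpha)(2-\alpha)\cdots(j-1-\alpha)$ and
$v_k=(\theta+\alpha)\cdots(\theta+(k-1)\alpha)$. We say that the $w$-weights
satisfy the \emph{logarithmic condition} if
\begin{equation}\label{log}
\frac{w_n\rho^n}{(n-1)!}\longrightarrow\theta,\qquad n\to\infty,
\end{equation}
for some $\rho,\theta\in(0,\infty)$. For assemblies this is the hypothesis on
which the theory of Arratia, Barbour and Tavar\'e \cite{ABT} rests.

The asymptotics of the extreme sizes are usually derived from an assumed form of
the weights. Generalized Buchstab functions were obtained from (\ref{log}), or
from a logarithmic singularity of the generating function, in
\cite{ABT,BMPR,PR}. Mano \cite{Mano} expressed the distributions of the extreme
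sizes in every partition (\ref{Gibbs}) by associated partial Bell polynomials,
and evaluated them for the $w$-weights of the Ewens--Pitman family. He found
that the large deviations of the smallest size are given by incomplete Dirichlet
integrals, whose parameters may be negative. He also observed that no
generalized Buchstab function arises in the Ewens--Pitman partition with
$0<\alpha<1$ \cite[Remark 4.5]{Mano}. Recent work describes the phases of
$Gibbs_{[n]}(v_\bullet,w_\bullet)$ under regular variation or related
assumptions \cite{BS,Stufler}, and the fluctuations of the largest Ewens--Pitman
block \cite{BFL}. In the opposite direction, Kerov \cite{Kerov} and Gnedin and
Pitman \cite{GP} showed that exact consistency in $n$ forces the form of the
weights. We know of no earlier result which derives the weights, or the possible
limits, from the asymptotics of the smallest size.

We obtain such results with no regularity or growth assumption on the weights.
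Theorem~\ref{thm:types} lists all limits of the normalized probability that the
smallest size in $Gibbs_{[n]}(v_\bullet,w_\bullet)$ is at least $xn$. Apart from
step functions, they are the integrals met in \cite{Mano}, with $\alpha$ now any
real number, and the series of Buchstab type. Theorem~\ref{thm:log} shows that,
when $v_1>0$ and some other $v_k$ is positive, a limit of Buchstab type is
\emph{equivalent} to (\ref{log}). Thus the logarithmic condition can be
recognized from the smallest size, and the absence noted in \cite{Mano} is a
general phenomenon. The conclusion (\ref{log}) holds for every large $n$, and
not only on average. The largest size cannot detect this: Dickman's law may hold
while (\ref{log}) fails (Example~\ref{exa:squares}).

The proof has three parts. A discrete maximum principle, valid under all
exponential tilts at once, shows that the weights have compact families of
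scaling limits. Each limit is a measure under which the minimum divided by the
sum is independent of the sum, and we prove that it is a power law. This step is
related to Lukacs' characterization of the gamma law \cite{Lukacs}. Expansion
near the diagonal is a classical device for such characterizations when a smooth
density is assumed \cite{HH,KLR}; here even the existence of a density has to be
proved. Finally, an argument in the manner of Doeblin's minorization turns the
averaged information into (\ref{log}). Other questions on sequences comparable
with their own convolution are treated in \cite{CNW,Sinai}.

Section 2 recalls the exact distribution of the smallest size and introduces the
limit functions. Section 3 states the results, and Section 4 contains the proofs.

\section{The smallest size and associated partial Bell polynomials}

Let $S_n$ be the size of the smallest block of $\Pi_n$, and let $|\Pi_n|$ be the
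number of blocks. Throughout the paper
\[
a_j=\frac{w_j}{j!},\qquad b_k=\frac{v_k}{k!},\qquad \cK=\{k\ge1:v_k>0\}.
\]
The associated partial Bell polynomials are
\[
B_{n,k,(r)}(w_\bullet)=\frac{n!}{k!}
\sum_{\substack{j_1+\cdots+j_k=n\\ j_1,\dots,j_k\ge r}}a_{j_1}\cdots a_{j_k},
\]
and in any partition (\ref{Gibbs}) we have \cite[Section 3]{Mano}
\begin{equation}\label{exact}
\PP(S_n\ge r,\ |\Pi_n|=k)=v_{n,k}B_{n,k,(r)}(w_\bullet).
\end{equation}

We say that the smallest size \emph{has the profile} $\Omega$ if there are
numbers $u_n>0$ such that
\begin{equation}\label{profile}
\frac{\PP(S_n\ge xn)}{u_n}\longrightarrow\Omega(x)<\infty,\qquad n\to\infty,
\end{equation}
for all $x$ in a dense subset of $(0,1)$, and $\Omega$ is not identically zero.
A profile is non-increasing and is determined up to a positive factor. We
identify profiles that agree at their points of continuity.

For real $\alpha$ and $0<x<1$, let $I_1(x;\alpha)=1$ and
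\[
I_k(x;\alpha)=\int_{\substack{y_1,\dots,y_k\ge x\\ y_1+\cdots+y_k=1}}\
\prod_{i=1}^k y_i^{-1-\alpha}\,dy_1\cdots dy_{k-1},\qquad k\ge2.
\]
Up to normalization these are the incomplete Dirichlet integrals
${\mathcal I}^{(k-1)}_{x,x}(-\alpha;-\alpha)$ of \cite{Mano}. Since
$I_k(x;\alpha)>0$ exactly when $x<1/k$, the coefficients of a series
$\sum_kc_kI_k(\cdot\,;\alpha)$ are determined by its sum. The
\emph{generalized Buchstab function} with weights $v_\bullet$ and parameter
$\theta>0$ is
\[
\Omega_{v,\theta}(x)=\sum_{k\le1/x}\frac{v_k\theta^k}{k!}I_k(x;0).
\]
For $v_k\equiv1$ and $\theta=1$ it equals $u\omega(u)$ with $u=1/x$.

The direct half of the theory is a Riemann sum approximation, as in
\cite[Appendix B]{Mano}.

\begin{pro}\label{pro:direct}
If $a_j\rho^j\sim\theta j^{-1-\alpha}$ with $\rho,\theta>0$, then for fixed $k$
and $x\in(0,1)$,
\[
\frac{\rho^nn^{1+k\alpha}}{n!}B_{n,k,(xn)}(w_\bullet)\longrightarrow
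\frac{\theta^k}{k!}I_k(x;\alpha).
\]
In particular, under $(\ref{log})$ the smallest size in
$Gibbs_{[n]}(v_\bullet,w_\bullet)$ has the profile $\Omega_{v,\theta}$.
\end{pro}

\section{Asymptotic behavior of the smallest size}

\subsection{General distributional results}

\begin{thm}\label{thm:types}
Let $(v_k)$ and $(w_j)$ be arbitrary non-negative sequences. If the smallest size
in $Gibbs_{[n]}(v_\bullet,w_\bullet)$ has a profile, then the profile is a
positive multiple of one of the following functions.
\begin{enumerate}
\item[(i)] The indicator of $x<1/k$, where $k$ is the least or the greatest
element of $\cK$.
\item[(ii)] $I_k(x;\alpha)$ with $k\ge2$ and $\alpha\in{\mathbb R}$. Here either
$\cK=\{k\}$, or $k=\min\cK$ and $\alpha\ge0$, or $k=\max\cK$ and $\alpha\le0$.
\item[(iii)] $\Omega_{v,\theta}(x)$ with $\theta>0$, where $\cK$ has at least two
elements.
\end{enumerate}
In cases {\rm(ii)} and {\rm(iii)} the series $\sum a_jz^j$ has a radius of
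convergence $\rho\in(0,\infty)$. In case {\rm(ii)}, for every $\lambda>1$,
\begin{equation}\label{RV}
\frac{\sum_{t\le j<\lambda t}a_j\rho^j}{\sum_{t\le j<2t}a_j\rho^j}
\longrightarrow
\frac{\int_1^\lambda y^{-1-\alpha}dy}{\int_1^2y^{-1-\alpha}dy},
\qquad t\to\infty.
\end{equation}
In case {\rm(iii)}, for every $\lambda>1$,
\begin{equation}\label{avlog}
\sum_{t\le j<\lambda t}a_j\rho^j\longrightarrow\theta\log\lambda,
\qquad t\to\infty.
\end{equation}
\end{thm}

\begin{rem}
All of these functions occur. For (i) take $\cK=\{k\}$ and $w_j\equiv1$, which
gives the uniform partition into $k$ blocks. For (ii) take $\cK=\{k\}$ and
$a_j=j^{-1-\alpha}$. For (iii) take any $v_\bullet$ and $a_j=\theta/j$.
\end{rem}

\begin{rem}
The choice $u_n=1$ covers convergence in distribution. For $k\ge2$ the function
$I_k(\cdot\,;\alpha)$ is bounded only if $\alpha<0$. Hence, if $S_n/n$ converges
to a law which is not concentrated on $\{0,1/k\}$ for any $k$, then $\cK$ is
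finite. On $(0,1]$ the limit is then proportional to the law of the smallest
coordinate of a symmetric Dirichlet vector with $\max\cK$ coordinates.
\end{rem}

\subsection{The logarithmic condition}

When the partition with one block has positive weight, (\ref{avlog}) can be
replaced by a pointwise statement. This gives the exact domain of attraction of
the generalized Buchstab function.

\begin{thm}\label{thm:log}
Suppose that $v_1>0$ and that $v_k>0$ for some $k\ge2$, and let $\theta>0$. The
smallest size in $Gibbs_{[n]}(v_\bullet,w_\bullet)$ has the profile
$\Omega_{v,\theta}$ if and only if $(\ref{log})$ holds with this $\theta$ and
some $\rho\in(0,\infty)$.
\end{thm}

\begin{cor}\label{cor:dich}
Suppose that $v_1>0$ and that infinitely many $v_k$ are positive, as in any
assembly. The smallest size has a non-constant profile if and only if the
$w$-weights satisfy the logarithmic condition. The profile is then
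$\Omega_{v,\theta}$.
\end{cor}

The same conclusion holds for unlabelled structures. Suppose that there are $d_j$
indecomposable objects of size $j$. Let $\Phi(n,r)$ be the number of multisets of
these objects with total size $n$ and no member of size less than $r$.
Alternatively, let $\Phi(n,r)$ count the selections, in which repetition is
forbidden.

\begin{cor}\label{cor:multi}
Suppose that $d_n\ge1$ for all large $n$. For multisets, and likewise for
selections, the following are equivalent.
\begin{enumerate}
\item[(a)] For $x$ in a dense subset of $(0,1)$, the ratio $\Phi(n,xn)/d_n$
converges to a finite limit, which is not identically $1$.
\item[(b)] $d_n\sim\theta\rho^{-n}/n$ for some $\theta>0$ and $0<\rho<1$.
\end{enumerate}
The limit in {\rm(a)} is then $\sum_k\theta^{k-1}I_k(x;0)/k!$.
\end{cor}

Multisets are the elements of an additive arithmetic semigroup, and (b) is the
prime number theorem for that semigroup. Corollary~\ref{cor:multi} therefore
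makes Buchstab's theorem equivalent to the prime number theorem in this setting,
with no assumption on the number of elements of a given size.

\begin{exa}\label{exa:squares}
Let $a_j=2/j$ if $j$ is a square, and $a_j=1/j$ otherwise. For $k\ge2$ the terms
with a square part contribute $O(n^{-3/2})$ to $B_{n,k,(xn)}/n!$, and so are
negligible. If $v_1=0$, the profile is therefore $\Omega_{v,1}$, although
(\ref{log}) fails. Thus the assumption $v_1>0$ in Theorem~\ref{thm:log} is
needed, and the averages in Theorem~\ref{thm:types} cannot in general be removed.

Now take $v_k\equiv1$. The numbers $B_n/n!$ are the coefficients of
$(1-z)^{-1}\exp(\sum_iz^{i^2}/i^2)$, and converge to $e^{\pi^2/6}$. The expected
number of ordered tuples of distinct blocks with sizes $j_1,\dots,j_r$ is
\[
a_{j_1}\cdots a_{j_r}\frac{B_{n-j}/(n-j)!}{B_n/n!},\qquad j=j_1+\cdots+j_r.
\]
On the scale $n$ this has the same limit as for a uniform permutation. The
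largest size thus obeys Dickman's law, whereas by Corollary~\ref{cor:dich} the
smallest size does not obey Buchstab's.
\end{exa}

\subsection{Weights depending on $n$}

Given the number of blocks, the law of a partition (\ref{Gibbs}) does not involve
the $v$-weights. Theorem~\ref{thm:types} therefore applies to the whole class
(\ref{Gibbs}) once the number of blocks is recorded.

\begin{cor}\label{cor:broad}
Let $\Pi_n$ have the form $(\ref{Gibbs})$ with arbitrary $(v_{n,k})$ and $(w_j)$.
Suppose that there are $u_n>0$ such that, for each $k$ and for $x$ in a dense
subset of $(0,1)$,
\[
u_n^{-1}\PP(S_n\ge xn,\ |\Pi_n|=k)\longrightarrow\Omega_k(x)<\infty.
\]
Then there are constants $c_k\ge0$ such that one of the following holds at the
points of continuity: either $\Omega_k(x)=c_k1_{\{x<1/k\}}$ for all $k$, or
there is one real $\alpha$ with $\Omega_k(x)=c_kI_k(x;\alpha)$ for all $k$. Every
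such family of limits occurs.
\end{cor}

\begin{rem}
The second alternative is the form found in \cite[Propositions 4.1 and 4.2]{Mano}
for consistent Gibbs partitions, where $\alpha<1$. Gnedin's partition
\cite{Gnedin} has $\alpha=-1$. When the $v$-weights depend on $n$, we make no
claim under the weaker hypothesis that only the sum over $k$ converges.
\end{rem}

\section{Proofs}

For a vector $y=(y_1,\dots,y_k)$ with positive entries, write
\[
N(y)=y_1+\cdots+y_k,\qquad X(y)=\frac{\min_iy_i}{N(y)}\le\frac1k.
\]
For $B\subset(0,1]$ put
\[
W_n(B)=\sum_{k\in\cK}b_k\sum_{\substack{j\in{\mathbb N}^k\\N(j)=n,\ X(j)\in B}}
a_{j_1}\cdots a_{j_k}.
\]
By (\ref{exact}), the measure $W_n$ is proportional to the law of $S_n/n$. After a
change of $u_n$, the existence of a profile means that
\begin{equation}\label{vague}
W_n/u_n\longrightarrow\Lambda\quad\text{vaguely on }(0,1],
\end{equation}
where $\Lambda\ne0$ is the Radon measure with $\Lambda([x,1])=\Omega(x)$ at the
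points of continuity. Replacing $a_j$ by $a_je^{-sj}$ only multiplies $W_n$ by
$e^{-sn}$.

Let $p=\min\cK$. In Subsections 4.1--4.3 we assume (\ref{vague}) and that case
(i) of Theorem~\ref{thm:types} does not hold. That is, $\Lambda$ is not a
multiple of $\delta_{1/p}$ nor, if $\cK$ is finite, of $\delta_{1/\max\cK}$. Mass
above $1/2$ requires $p=1$, so $\Lambda$ is not a multiple of $\delta_1$ either.
The notation $A\lesssim B$ means that $A\le CB$, and $A\asymp B$ means that
$A\lesssim B\lesssim A$.

\subsection{Compactness of the rescaled weights}

\begin{lem}\label{lem:flat}
There are $\rho\in(0,\infty)$ and $\beta>1$ such that
$M(t)=\sum_{t\le j<\beta t}a_j\rho^j$ is positive for large $t$, and
\begin{equation}\label{doubling}
M(t')\asymp M(t)\qquad\text{uniformly for large $t$ and }t\le t'\le2t.
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: choice of constants.} Call a closed interval $J\subset(0,1]$
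\emph{charged} if it is a neighborhood in $(0,1]$ of a point of $\supp\Lambda$.
By (\ref{vague}), if $J$ is charged and $\varepsilon>0$, then for large $n$
\begin{equation}\label{dom}
W_n(J)>0,\qquad W_n([\varepsilon,1])\le C_{J,\varepsilon}W_n(J).
\end{equation}
Choose charged intervals $J_1\not\ni1$ and $J_p\not\ni1/p$. If $\cK$ is finite,
let $q=\max\cK$ and choose a charged $J_q\not\ni1/q$. Otherwise take $q\in\cK$
with $1/q<\min(J_1\cup J_p)$, and let $J_q=J_1$. Let $x_0>0$ be the least point
of these intervals. Every vector counted in $W_n(J_1)$, $W_n(J_p)$ or $W_n(J_q)$
has between $p$ and $q$ entries, each at least $x_0n$.

There is $\eta>0$ with the following property for $k\in\{p,q\}$: a vector with
$k'\le k$ entries, sum $n$ and $X\in J_k$ has an entry at least $(1+\eta)n/k$.
For $k'<k$ this is clear. For $k'=k$ it holds because $X$ is then bounded away
from $1/k$. Fix $h\in(1,1+\eta]$ with $(1-x_0)h<1$, and then an integer $D$ with
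\[
h^D\ge\max(q,2/x_0),\qquad(1-x_0)(h+qh^{1-D})<1.
\]
Call $[h^l,h^{l+1})$ the \emph{cell} $l$. For real $s$ let
\[
\mu_l=\mu_l(s)=\sum_{h^l\le j<h^{l+1}}a_je^{-sj}.
\]
The \emph{group} $i$ consists of the cells $iD,\dots,iD+D-1$. Let $H_i(s)$ be the
largest $\mu_l(s)$ in that group. For large $n$ there is $j\in[x_0n,n]$ with
$a_j>0$, by (\ref{dom}), so $H_i(s)>0$ for large $i$.

Fix a large $i$ and a real $s$, and put $H=\max(H_i,\dots,H_{i+3})$. The
constants in the next two steps do not depend on $i$ or $s$.

\emph{Step 2: moving to the right.} We claim that for every $c>0$ there is $c'>0$
such that, if $l$ lies in group $i+1$ or $i+2$ and $\mu_l\ge cH$, then
\[
R:=\max_{l<l'\le l+D}\mu_{l'}\ge c'H.
\]
Let $k\in\{p,q\}$. Vectors with $k$ entries in cell $l$ have $X\ge1/(kh)$ and sum
$n\in[kh^l,kh^{l+1})$. Multiply (\ref{dom}) for $J_k$ by $e^{-sn}$ and sum over
these $n$. The vectors on the right have all their entries in the cells
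$l-D,\dots,l+D$. Those with at most $k$ entries have one entry beyond cell $l$.
Hence
\[
\mu_l^k\lesssim\sum_{p\le k'\le k}RH^{k'-1}+\sum_{k<k'\le q}H^{k'}.
\]
If $H\le1$, the choice $k=p$ gives $c^p\le C(R/H+H)$. This proves the claim when
$H\le H_0:=\min(1,c^p/(2C))$. If $H>H_0$, the choice $k=q$ gives
$c^q\lesssim H_0^{p-q}R/H$, and the claim follows again.

\emph{Step 3: moving to the left.} We claim that for every $c>0$ there is $c'>0$
such that, if $l$ lies in group $i$, $l'$ lies in group $i+2$ or $i+3$, and
$\mu_l,\mu_{l'}\ge cH$, then
\[
R':=\max_{l'-D\le l''<l'}\mu_{l''}\ge c'H.
\]
Let $k=q$ if $H\ge1$, and $k=p$ otherwise. Consider vectors with $k-1$ entries in
cell $l$ and the last entry in cell $l'$. They have $X\ge h^{-4D-1}/q$, and their
sums satisfy $h^{l'}\le n<h^{l'}(h+qh^{1-D})$. A vector counted in $W_n(J_1)$ has
at least two entries, so these lie in $[x_0n,(1-x_0)n]$. They therefore lie in
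the cells $l'-D,\dots,l'-1$. Summing (\ref{dom}) for $J_1$ as before, we get
\[
\mu_l^{k-1}\mu_{l'}\lesssim\sum_{p\le k'\le q}R'H^{k'-1}\lesssim R'H^{k-1},
\]
which proves the claim.

\emph{Step 4: the tilt.} The ratio $H_{i+3}(s)/H_i(s)$ is continuous in $s$, with
limits $\infty$ and $0$ as $s\to-\infty$ and $s\to\infty$. Choose $s_i$ at which
it equals $1$, and take $s=s_i$. If the maximum $H$ is attained in group $i+1$ or
$i+2$, at most $2D$ applications of Step 2 lead into group $i+3$. In every case,
then, $H_i=H_{i+3}\gtrsim H$. At most $2D$ applications of Step 3 now lead from
group $i+3$ through group $i+2$ into group $i+1$. Thus
\begin{equation}\label{four}
H_i(s_i)\asymp H_{i+1}(s_i)\asymp H_{i+2}(s_i)\asymp H_{i+3}(s_i).
\end{equation}

In particular $H_{i+3}/H_{i+1}\asymp1$ both at $s_i$ and at $s_{i+1}$. These two
groups are separated by a distance at least $ch^{iD}$. Increasing $s$ by $d>0$
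therefore multiplies the ratio by at most $\exp(-cdh^{iD})$. It follows that
$|s_{i+1}-s_i|\lesssim h^{-iD}$. So $s_i$ converges to a real number $s_\infty$,
and $|s_i-s_\infty|\lesssim h^{-iD}$. By (\ref{four}),
$H_{i+1}(s_\infty)\asymp H_i(s_\infty)$.

Take $\rho=e^{-s_\infty}$ and $\beta=h^{2D}$. The interval $[t,\beta t)$ contains
a whole group and is covered by three groups, which gives (\ref{doubling}).
\end{proof}

By (\ref{doubling}), $M(t)$ lies between two powers of $t$, so $\rho$ is the
radius of convergence of $\sum a_jz^j$. From now on we replace $a_j$ by
$a_j\rho^j$, so that $\rho=1$.

\subsection{Limits of the rescaled weights}

Define measures on $(0,\infty)$ by
\[
\nu_t=\frac1{M(t)}\sum_ja_j\delta_{j/t}.
\]
By (\ref{doubling}) they are vaguely relatively compact as $t\to\infty$. Let
$\cM$ be the compact set of their limit points. Two further consequences of
(\ref{doubling}) will be used.
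\begin{enumerate}
\item[(M1)] There are $C$ and $r$ such that every $\nu\in\cM$ and $y>0$ satisfy
$\nu([y,\beta y])\ge C^{-1}\max(y,1/y)^{-r}$ and
$\nu((y,\beta y))\le C\max(y,1/y)^r$.
\item[(M2)] If $\nu\in\cM$ and $y>0$, the measure $B\mapsto\nu(yB)$ is a multiple
of a member of $\cM$. The factor is bounded away from $0$ and $\infty$ for $y$ in
a compact set.
\end{enumerate}

\begin{lem}\label{lem:indep}
Let $t\to\infty$ along a sequence on which $\nu_t\to\nu$ and
$M(t)\to\tau\in[0,\infty]$. If $\tau=\infty$, then $\cK$ is finite. For $k\in\cK$
put $c_k=b_k\tau^{k-p}$ if $\tau<\infty$, with $0^0=1$, and
$c_k=b_k1_{\{k=\max\cK\}}$ if $\tau=\infty$. There is a Radon measure
$\sigma\ne0$ on $(0,\infty)$ such that
\begin{equation}\label{indep}
\sum_{k\in\cK}c_k\,\nu^{\otimes k}(N\in dy,\ X\in dx)=\sigma(dy)\Lambda(dx).
\end{equation}
\end{lem}

\begin{proof}
Let $\phi$ and $f$ be non-negative continuous functions with compact supports in
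$(0,\infty)$ and $(0,1]$, respectively. By (\ref{vague}),
\begin{equation}\label{avg}
\sum_{k\in\cK}b_kM(t)^k\int\phi(N)f(X)\,d\nu_t^{\otimes k}
=\Big(\int f\,d\Lambda+o(1)\Big)\sum_n\phi(n/t)u_n.
\end{equation}
Only $k\le1/\min\supp f$ contribute. Each integrand is continuous with compact
support in $(0,\infty)^k$, so each integral converges.

Fix $f_0$ with $\int f_0\,d\Lambda>0$, and let $k_0=1/\min\supp f_0$. Suppose
that $\tau=\infty$. Taking $f=f_0$ shows that
$\sum_n\phi(n/t)u_n\lesssim M(t)^{k_0}$. If some $k\in\cK$ exceeded $k_0$, we
could choose $f(1/k)>0$ and $\phi(ky)>0$ with $y\in\supp\nu$. The left side of
(\ref{avg}) would then be at least $cM(t)^k$, a contradiction. So $\cK$ is
finite.

Now divide (\ref{avg}) by $M(t)^p$ if $\tau<\infty$, and by $M(t)^{\max\cK}$ if
$\tau=\infty$. The case $f=f_0$ shows that the normalized sums over $n$ converge
for every $\phi$, which defines $\sigma$. The case of a general $f$ gives
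(\ref{indep}). Its left side is non-zero, so $\sigma\neq0$.
\end{proof}

Since $\Lambda$ is not a multiple of $\delta_1$, some $k\ge2$ has $c_k>0$. Let
$m$ be the least such $k$. By (\ref{indep}), $1/m$ is the largest point of
$\supp\Lambda\cap(0,1/2]$, so $m$ does not depend on the sequence chosen. Only
the term $k=m$ charges $1/(m+1)<X\le1/m$. Put
\[
Q(\delta)=\Lambda([1/m-\delta,1/m])>0,\qquad
0<\delta\le\delta_0:=\frac1{2m(m+1)}.
\]
We absorb $c_m$ into $\sigma$. Then every $\nu\in\cM$ has a measure $\sigma$ with
\begin{equation}\label{top}
\nu^{\otimes m}(N\in B,\ X\ge1/m-\delta)=\sigma(B)Q(\delta),\qquad
0<\delta\le\delta_0.
\end{equation}

\begin{lem}\label{lem:density}
Every $\nu\in\cM$ has a density which is bounded away from $0$ and $\infty$ on
compact sets.
\end{lem}

\begin{proof}
We first show that $\nu$ has full support. Let $y,y'\in\supp\nu$. The vector
$(y,y',\dots,y')$ and (\ref{indep}) show that $z=y+(m-1)y'\in\supp\sigma$. By
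(\ref{top}), $\nu^{\otimes m}$ charges the vectors with $N$ arbitrarily close to
$z$ and $X$ arbitrarily close to $1/m$. Hence $z/m\in\supp\nu$. The closed set
$\supp\nu$ therefore has no gap between two of its points, and by (M1) it is
$(0,\infty)$.

Since $\cM$ is compact, the mass of a fixed open interval is bounded below
uniformly on $\cM$. In particular,
\[
L(\delta)=\inf_{\nu\in\cM}\nu([1,1+\delta]),\qquad
U(\delta)=\sup_{\nu\in\cM}\nu([1,1+\delta])
\]
are positive and finite. By (M2), we have
$L(\delta)\lesssim\nu([y,y(1+\delta)])\lesssim U(\delta)$ for $y$ in a compact
set. A covering argument gives $U(\delta)\lesssim U(\varepsilon\delta)$ for each
fixed $\varepsilon>0$. All constants in this proof are uniform in $\nu$ and in
small $\delta$.

Let $B\subset[m,m(1+\delta)]$ be an interval of length at least $3\delta/2$. We
claim that
\begin{equation}\label{sigma}
L(\delta)\lesssim\sigma(B)\lesssim U(\delta).
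\end{equation}
Compute $\sigma(B)$ from (\ref{top}) with $\delta_0$ in place of $\delta$, and
integrate first over the last coordinate. All coordinates lie in a fixed compact
set, and the last lies in an interval of length at most $m\delta$. This gives the
upper bound. For the lower bound, restrict the first $m-1$ coordinates to a fixed
small neighborhood of $1$. Then $N\in B$ implies $X\ge1/m-\delta_0$. The last
coordinate ranges over a translate of $B$ inside $[3/4,5/4]$, which contains an
interval $[y,y(1+\delta)]$. This proves (\ref{sigma}).

If all coordinates lie in $[1,1+\delta]$, then $N\in[m,m(1+\delta)]$ and
$X\ge1/m-\delta$. By (\ref{top}) and (\ref{sigma}),
$U(\delta)^m\lesssim Q(\delta)U(\delta)$. Thus
\begin{equation}\label{upper}
U(\delta)^{m-1}\lesssim Q(\delta).
\end{equation}

In the other direction, let $\varepsilon=1/(20m^2)$ and
$B=[m(1+\delta/8),m(1+7\delta/8)]$. The length of $B$ is
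$3m\delta/4\ge3\delta/2$. If $X\ge1/m-\varepsilon\delta$, every coordinate lies
between
\[
\frac Nm(1-m\varepsilon\delta)\qquad\text{and}\qquad
\frac Nm\big(1+m(m-1)\varepsilon\delta\big).
\]
If also $N\in B$, every coordinate therefore lies in $[1,1+\delta]$. By
(\ref{top}) and (\ref{sigma}),
$L(\delta)^m\gtrsim Q(\varepsilon\delta)L(\delta)$. Together with (\ref{upper})
this gives
\[
L(\delta)^{m-1}\gtrsim Q(\varepsilon\delta)\gtrsim U(\varepsilon\delta)^{m-1}
\gtrsim U(\delta)^{m-1}.
\]
Tiling $[1,2]$ by intervals of length about $\delta$ shows that
$L(\delta)\lesssim\delta\lesssim U(\delta)$. So
$L(\delta)\asymp U(\delta)\asymp\delta$, and the lemma follows from (M2).
\end{proof}

\begin{lem}\label{lem:power}
There is a real $\alpha$ such that $\cM$ consists of the single measure
$\kappa y^{-1-\alpha}dy$, where $1/\kappa=\int_1^\beta y^{-1-\alpha}dy$.
\end{lem}

\begin{proof}
Let $g$ be the density of $\nu\in\cM$. For $0<\delta\le\delta_0$, let
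$e=(e_1,\dots,e_m)$ be uniform on the simplex $\{\sum e_i=0,\ e_i\ge-\delta\}$,
and put
\[
G_\delta(t)=\EE\prod_{i=1}^mg(t(1+e_i)),\qquad t>0.
\]
Each $e_i$ has a density $O(1/\delta)$ supported in $[-\delta,m\delta]$. Since
$g$ is locally bounded and dilations are continuous in $L^1_{\rm loc}$, the
function $G_\delta$ is continuous. For the same reason $G_\delta(t)\to g(t)^m$ as
$\delta\to0$ at every Lebesgue point $t$ of $g$.

In the coordinates $y_i=t(1+e_i)$ we have $N=mt$, and the simplex corresponds to
$X\ge(1-\delta)/m$. Thus (\ref{top}) says that
$\delta^{m-1}G_\delta(t)/Q(\delta/m)$ does not depend on $\delta$. This holds for
almost every $t$, and hence for every $t$. Letting $\delta\to0$ shows that $g^m$
equals a positive multiple of $G_{\delta_0}$ almost everywhere. We may therefore
take $g$ positive and continuous. With $\psi=\log g$ we obtain
\begin{equation}\label{mean}
\EE\exp\Big(\sum_{i=1}^m\psi(t(1+e_i))-m\psi(t)\Big)=K(\delta)
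\qquad\text{for all }t>0.
\end{equation}
Here $K(\delta)$ is the multiple of $Q(\delta/m)/\delta^{m-1}$ which tends to $1$
as $\delta\to0$. It depends only on $\Lambda$.

We do not know that $\psi$ is differentiable, so we argue by touching, as in
Schwarz's theorem on the symmetric second derivative. Let
$V(\delta)=\frac12\EE\sum e_i^2$, a positive multiple of $\delta^2$. Let
$\gamma^-\le\gamma^+$ be the lower and upper limits of $(K(\delta)-1)/V(\delta)$
as $\delta\to0$. Suppose that a $C^2$ function $\chi$ satisfies $\chi\ge\psi$
near $t$ and $\chi(t)=\psi(t)$. Since $\sum e_i=0$, Taylor's formula and
(\ref{mean}) give
\[
K(\delta)\le1+t^2\chi''(t)V(\delta)+o(\delta^2),\qquad\text{so that}\qquad
\gamma^+\le t^2\chi''(t).
\]
Likewise $\gamma^-\ge t^2\chi''(t)$ if $\chi$ touches $\psi$ from below. A
continuous function is touched somewhere from above, and somewhere from below, by
a steep parabola. Hence $\gamma^-$ and $\gamma^+$ are finite.

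Put $\gamma=\gamma^+$. If $\psi(t)+\gamma\log t$ rose above one of its chords, a
strictly concave parabola $P$ would touch it from above at an interior point.
Then $\chi=P-\gamma\log t$ would have $t^2\chi''<\gamma^+$, which is impossible.
If it fell below a chord, a strictly convex parabola would give
$t^2\chi''>\gamma^+\ge\gamma^-$, which is also impossible. So
$\psi(t)+\gamma\log t$ is affine. By (M1) its slope is zero.

Thus $g(y)$ is proportional to $y^{-1-\alpha}$, where $\alpha=\gamma-1$ depends
only on $\Lambda$. The factor is fixed by $\nu_t([1,\beta))=1$.
\end{proof}

\subsection{Proof of the classification}

\begin{proof}[Proof of Theorem~\ref{thm:types}]
Assume that (i) does not hold. By Lemma~\ref{lem:power},
$\nu_t\to\kappa y^{-1-\alpha}dy$ as $t\to\infty$. This gives (\ref{RV}), and also
$M(yt)/M(t)\to y^{-\alpha}$ for $y>0$. Take any sequence along which
$M(t)\to\tau\in[0,\infty]$. For almost every $x$, identity (\ref{indep}) becomes
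\begin{equation}\label{final}
\sum_{k\in\cK}c_k\kappa^kI_k(x;\alpha)\,y^{-1-k\alpha}dy=\Omega(x)\,\sigma(dy).
\end{equation}
Hence $\Omega$ is a series in the functions $I_k(\cdot\,;\alpha)$. Its
coefficients are proportional to $c_k\kappa^ky^{-k\alpha}$ for almost every $y$.
In particular the set $\{k:c_k>0\}$ is determined by $\Omega$, and is the same
for all sequences.

Suppose that this set has one element $k$. Then $k\ge2$ and $\Omega$ is a
multiple of $I_k(\cdot\,;\alpha)$. If $\cK\ne\{k\}$, the definition of $c_k$
leaves two possibilities. Either $k=\min\cK$ and $\tau=0$ for all sequences, or
$k=\max\cK$ and $\tau=\infty$ for all sequences. Since $M$ is regularly varying
with index $-\alpha$, we have $\alpha\ge0$ in the first case and $\alpha\le0$ in
the second. This is (ii).

Suppose that the set has at least two elements. Then $0<\tau<\infty$, and the set
is $\cK$. The ratio of two coefficients cannot depend on $y$, so $\alpha=0$. Thus
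$\Omega$ is a multiple of $\Omega_{v,\theta}$ with $\theta=\kappa\tau$. The same
ratio determines $\theta$, so $\tau$ is the same for all sequences. Hence
$\sum_ja_j\delta_{j/t}\to\theta\,dy/y$ vaguely, which is (\ref{avlog}). This is
(iii).
\end{proof}

\subsection{Proofs for the logarithmic condition}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Sufficiency is Proposition~\ref{pro:direct}. Conversely, suppose that the profile
is $\Omega_{v,\theta}$. It is non-constant and positive on $(1/2,1)$, so we are
in case (iii) of Theorem~\ref{thm:types}, with the same $\theta$. Normalize
$\rho=1$ and put $z_j=ja_j/\theta$. Since $b_1a_n/u_n\to\Lambda(\{1\})>0$, we
have $z_n>0$ for large $n$. We must show that $z_n\to1$.

Let $m$ be the least element of $\cK\setminus\{1\}$. Choose a continuous $f\ge0$
with compact support in $(1/(m+1),1)$ and $f(1/m)>0$. Let $\EE_n$ denote
expectation under the law on vectors $j\in{\mathbb N}^m$ with $N(j)=n$ which is
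proportional to $f(X(j))/(j_1\cdots j_m)$. All entries then lie in
$R_n=[n/(m+1),2n/3]$. Only $k=m$ contributes to $\int f\,dW_n$, and
\[
\frac{\int f\,dW_n}{b_1a_n}\longrightarrow
\frac{b_m\theta^{m-1}}{b_1}\int_{y_1+\cdots+y_m=1}
\frac{f(\min_iy_i)}{y_1\cdots y_m}\,dy_1\cdots dy_{m-1}.
\]
The normalizing constant of $\EE_n$ is asymptotic to $1/n$ times the last
integral. Therefore
\begin{equation}\label{rec}
z_n=(1+o(1))\,\EE_n\prod_{i=1}^mz_{j_i}.
\end{equation}
Any $m-1$ of the entries can be used as free summation variables. By
(\ref{avlog}), it follows that
\begin{equation}\label{proper}
\EE_n\prod_{i\in A}z_{j_i}\longrightarrow1\qquad
\text{for every proper subset $A$ of }\{1,\dots,m\}.
\end{equation}
Expanding the product and using (\ref{proper}), we find, uniformly in
$0<c\le1$,
\begin{equation}\label{expand}
\EE_n\prod_{i=1}^mz_{j_i}=\EE_n\prod_{i=1}^m(z_{j_i}-c)+1-(1-c)^m+c\cdot o(1).
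\end{equation}
The error has the factor $c$ because every term with a proper subset does.

\emph{Lower bound.} If $z_j\ge c$ on $R_n$, the first term on the right of
(\ref{expand}) is non-negative. Since $1-(1-c)^m\ge c(2-c)$, we get
\begin{equation}\label{doeblin}
z_n\ge c\,(2-c-\varepsilon_n),
\end{equation}
where $\varepsilon_n\to0$ does not depend on $c$. Choose $n_0$ such that
$\varepsilon_n\le1/2$ for $n\ge n_0$, and $z_j>0$ for $j\ge n_0/(m+1)$. Let
$c\in(0,1/2]$ be a lower bound for $z_j$ on $[n_0/(m+1),n_0]$. By (\ref{doeblin})
and induction, $z_n\ge c$ for all $n\ge n_0$. So $\ell=\liminf z_n>0$. If
$\ell<1$, applying (\ref{doeblin}) with $c\uparrow\ell$ gives
$\ell\ge\ell(2-\ell)>\ell$. Hence $\ell\ge1$.

\emph{Upper bound.} Let $0<\delta<1/4$ and $c=1-\delta$. For large $n$ all the
factors $z_{j_i}-c$ are non-negative. Bound the last one by $\max_{R_n}z_j$. By
(\ref{proper}), the expectation of the product of the others tends to
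$\delta^{m-1}\le\delta$. Thus (\ref{rec}) and (\ref{expand}) give
\[
z_n\le1+\delta+2\delta\max_{j\in R_n}z_j
\]
for large $n$. By induction $(z_n)$ is bounded, and then
$\limsup z_n\le(1+\delta)/(1-2\delta)$. Letting $\delta\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
Here $\min\cK=1$ and $\cK$ has no greatest element. So case (ii) of
Theorem~\ref{thm:types} cannot occur, and case (i) gives only the constant
profile. The assertion follows from Theorem~\ref{thm:log}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:multi}]
Both conditions imply $d_n\to\infty$. This is clear for (b). Under (a), the
objects with two members of different sizes give $\Phi(n,n/3)\ge n/7$ for large
$n$, while $\Phi(n,n/3)=O(d_n)$.

The number of objects with $r_j$ members of size $j$ for each $j$ is
$\prod_j\binom{d_j+r_j-1}{r_j}$ for multisets, and $\prod_j\binom{d_j}{r_j}$ for
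selections. If all members have size at least $xn$, there are at most $1/x$ of
them. Both products are then $(1+o(1))\prod_jd_j^{r_j}/r_j!$, uniformly. Hence
$\Phi(n,xn)\sim W_n([x,1])$ for the assembly with $a_j=d_j$.

Corollary~\ref{cor:dich} and Proposition~\ref{pro:direct} now give the
equivalence and the limit. We have $\rho<1$ because $d_n\to\infty$.
\end{proof}

\subsection{Proof for weights depending on $n$}

\begin{proof}[Proof of Corollary~\ref{cor:broad}]
The function $\Omega_1$ is constant. If $k\ge2$ and $\Omega_k\ne0$, then by
(\ref{exact}) $\Omega_k$ is a profile for the weights $(w_j)$ with $\cK=\{k\}$.
It is thus of type (i) or (ii). If type (ii) never occurs, the first alternative
holds.

If type (ii) occurs for some $k$, then (\ref{doubling}) holds and
$\nu_t\to\kappa y^{-1-\alpha}dy$. These are statements about $(w_j)$ alone. The
proof of Lemma~\ref{lem:indep} uses only (\ref{vague}) and (\ref{doubling}), so
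it applies with $\cK=\{k'\}$ for any $k'$ with $\Omega_{k'}\ne0$. Then
(\ref{final}) shows that $\Omega_{k'}$ is a multiple of $I_{k'}(\cdot\,;\alpha)$.

It remains to realize the limits. If all $c_k$ vanish, any partition will do,
with $u_n=n$. Otherwise, for the first alternative take $w_j\equiv1$, and choose
$v_{n,k}$ so that $\PP(|\Pi_n|=k)$ is proportional to $c_k$ for $k\le n$. Given
$|\Pi_n|=k$, we have $S_n/n\to1/k$ in probability. For the second alternative
take $a_j=j^{-1-\alpha}$ and $v_{n,k}$ proportional to $c_kk!\,n^{1+k\alpha}$,
and apply Proposition~\ref{pro:direct}.
\end{proof}

\end{document}
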